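\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\state}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}
\newcommand{\qedbox}{\hfill$\Box$}

\title{Exactness of the Random Projection T-Test:\\ A Short Disproof and a Short Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random projection T-test (RAPTT) of Srivastava, Li and Ruppert compares two normal means by averaging the p-values of randomly projected Hotelling tests. Their main theorem says that the limiting null distribution of this average is free of the covariance matrix. The theorem is false, as Srivastava (2026) showed for one-dimensional projections, so it cannot be proved as stated. We give a short proof that it fails in every case covered by its hypotheses. We then show, by one rotation, that it becomes true after conditioning on the total scatter matrix. This yields an exact test based on the same statistic. The other two theorems of the original paper are proved at full strength, and consistency is extended to any number of projections. With the dimensions of the original gene expression example, RAPTT calibrated at the identity covariance to level $0.05$ has size above $0.37$.
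\end{abstract}

\section{Introduction}

When the variables outnumber the observations, the classical comparison of two mean vectors is unavailable. Let the rows of ${\bf X}_{n_1\times p}$ and ${\bf Y}_{n_2\times p}$ be independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma>0$ unknown. The problem is to test
\[
{\bf H_0}:\mu_1=\mu_2\qquad\text{against}\qquad{\bf H_1}:\mu_1\ne\mu_2 .
\]
Put $n=n_1+n_2-2$ and $\kappa=n_1n_2/(n_1+n_2)$, and let $S$ be the pooled sample covariance matrix. Hotelling's statistic $\kappa(\overline X-\overline Y)'S^{-1}(\overline X-\overline Y)$ does not exist for $p>n$.

\citet{LJW} applied Hotelling's test after a random projection to $k<n$ dimensions. \citet{Thulin} used random coordinate subspaces and calibrated the averaged statistic by permutation. \citet{SLR}, hereafter SLR, averaged the p-values from $m$ projections and called the resulting test RAPTT. They obtain its cutoff by simulation under an arbitrary covariance matrix. The justification is their main theorem (Theorem~2 of the arXiv version, whose numbering we use):

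\state{Invariance claim}{Under Assumptions 1 and 2 below, with $n_1,n_2,k$ fixed and $m\to\infty$, the null distribution of the average p-value is the same for all $\mu_1=\mu_2$ and all $\Sigma>0$.}

The work closest to ours is \citet{S26}. He disproved this claim for $k=1$ and uniform projections, by comparing variances under $\Sigma=\operatorname{diag}(\lambda,1,\ldots,1)$. He also located the error: the argument of SLR passes from the moments of one p-value to the mixed moments of several. He proposed a permutation calibration, proved that it controls the level, that it is exact at attainable levels for $k\ge2$, and that it is consistent for fixed $m$. As he remarks, his counterexample settles neither the case $k\ge2$ nor the direction of the size distortion at a given level.

Since the invariance claim is false, we do not prove it. We prove the following instead.
\begin{itemize}
\item The claim fails for every $k$, $p$, $n_1$, $n_2$ and every projection distribution that its hypotheses allow (Theorem~2). The proof is a rank-$k$ version of Srivastava's idea of inflating one variance.
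\item The claim is true conditionally on the total scatter matrix, and this gives an exact test for all $k$ and $m$ (Theorem~3).
\item Theorems 1 and 3 of SLR hold as stated, and the latter does not need $m$ to be fixed (Theorems~1 and~4).
\item For Haar projections with $p/k$ and $m$ large, the size of RAPTT calibrated at $\Sigma=I$ is close to $1/2$ or larger (Theorem~5).
\end{itemize}

The calibration in Theorem~3 is a rotation test in the sense of \citet{Langsrud}; see \citet{LGK} for related uses of left-spherical symmetry and \citet{HG} for the rank argument. A recent preprint (arXiv:2612.45183) calibrates a different two-sample statistic with random unit vectors in the same way. The device is therefore not new. What it contributes here is a short proof: given the data, each rotated p-value is \emph{exactly} uniform, so consistency follows from Markov's inequality and no permutation distribution has to be studied. We also need none of the central limit, moment, incomplete beta or subsequence arguments of SLR. Our comparison with \citet{S26} rests on the main text of that paper, not on a line-by-line reading of its appendix.

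Section~2 treats one projection and Section~3 treats the average. Section~4 bounds the size of RAPTT, and Section~5 concludes. All proofs are collected in the Appendix.

\section{The Random-Projection Hotelling Test}

The conditions of SLR on the $p\times k$ projection matrix $R$ are as follows.

\state{Assumption 1}{$R$ is independent of the data, $R'R=I_k$, and $1\le k<n$.}

\state{Assumption 2}{For each nonzero $\delta\in\mathbb R^p$, the distribution of $\|\delta'R\|$ has no atoms.}

\noindent SLR also require a finite second moment, which Assumption~1 already implies.

We first put the data in canonical form. Choose an $(n+1)\times(n+2)$ matrix whose rows are orthonormal and orthogonal to the vector of ones, the first row being $\sqrt\kappa\,({\bf 1}'/n_1,-{\bf 1}'/n_2)$. Multiplying the stacked data by it gives an $(n+1)\times p$ matrix $Z$. The rows $z_0',\ldots,z_n'$ of $Z$ are independent and normal with covariance $\Sigma$, and
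\[
z_0=\sqrt\kappa\,(\overline X-\overline Y),\qquad Ez_1=\cdots=Ez_n=0,\qquad nS=\sum_{j=1}^nz_jz_j' .
\]
The matrix $Z'Z$ is the total scatter matrix of the pooled sample.

Put $s=n-k+1$. The projected statistic, its $F$ ratio and its p-value are
\[
T_R^2=z_0'R(R'SR)^{-1}R'z_0,\qquad F_R=\frac{s}{kn}\,T_R^2,\qquad\theta=1-F_{k,s}(F_R),
\]
where $F_{k,s}$ is the central $F$ distribution function. We use the classical distribution of Hotelling's statistic \citep[Theorem 5.2.2]{Anderson}, applied in dimension $k$: given $R$, the variable $F_R$ is noncentral $F$ with $k$ and $s$ degrees of freedom and noncentrality
\begin{equation}\label{lambda}
\lambda=\kappa\,(\mu_1-\mu_2)'R(R'\Sigma R)^{-1}R'(\mu_1-\mu_2).
\end{equation}

The p-value also has a well-known regression form, which \citet{S26} uses for computation. Let $B$ be the Beta$(k/2,s/2)$ distribution function. For an $(n+1)\times k$ matrix $M$ of rank $k$ and a unit vector $v\in\mathbb R^{n+1}$, define
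\[
h(M,v)=1-B\big(v'M(M'M)^{-1}M'v\big).
\]
Set $h=0$ when $M$ has lower rank. At matrices of rank $k$, the function $h$ is continuous and depends on $M$ only through its column space. For orthogonal $O$ we have
\begin{equation}\label{equiv}
h(OM,v)=h(M,O'v).
\end{equation}
Write $e=(1,0,\ldots,0)'$.

\state{Lemma 1}{Under Assumption 1, almost surely $R'SR>0$, $ZR$ has rank $k$, and $\theta=h(ZR,e)$. If $M$ is a fixed matrix of rank $k$ and $v$ is uniform on the unit sphere, then $h(M,v)$ is $U(0,1)$.}

Let ${\bf H_1^*}$ denote a sequence of alternatives along which
\begin{equation}\label{signal}
n\to\infty,\qquad k/n\to c\in(0,1),\qquad\sqrt n\,\lambda/k\to\infty\ \text{ in probability}.
\end{equation}
Every sequence allowed in Theorem 1(b) of SLR satisfies \eqref{signal}. Throughout, $\alpha\in(0,1)$ is fixed.

\state{Theorem 1}{Under Assumption 1, the following statements hold.

(a) Under ${\bf H_0}$, $\theta$ is $U(0,1)$. Hence the test that rejects when $\theta<\alpha$ has size $\alpha$.

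(b) Under ${\bf H_1^*}$, $E\theta\to0$. Hence $P(\theta<\alpha)\to1$.

(c) Under ${\bf H_1}$, $P(\theta<\alpha)\ge\alpha$.}

\section{RAPTT}

Let $R_1,R_2,\ldots$ be independent copies of $R$, independent of the data, with p-values $\theta_i=h(ZR_i,e)$. Define
\[
\bar\theta_m=\frac1m\sum_{i=1}^m\theta_i,\qquad\bar\theta_\infty=E(\theta_1\mid Z).
\]
Given $Z$, the $\theta_i$ are bounded and i.i.d., so $\bar\theta_m\to\bar\theta_\infty$ almost surely. The invariance claim is thus a statement about the law of $\bar\theta_\infty$. RAPTT rejects when $\bar\theta_m<u_\alpha$, where $u_\alpha$ is an $\alpha$-quantile of the null distribution of $\bar\theta_m$ under a chosen covariance matrix $\Sigma_0>0$.

\subsection{Dependence on the Covariance Matrix}

\state{Theorem 2}{Suppose that ${\bf H_0}$ and Assumptions 1 and 2 hold, and let $2\le m\le\infty$.

(a) For every $\Sigma>0$, $\Var(\bar\theta_m)<1/12$.

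(b) There is a $p\times k$ matrix $A$ such that, under $\Sigma_\epsilon=AA'+\epsilon^2I_p$, the distribution of $\bar\theta_m$ converges to $U(0,1)$ as $\epsilon\downarrow0$. In particular, $\Var(\bar\theta_m)\to1/12$.

Consequently, the null distribution of $\bar\theta_m$ depends on $\Sigma$.}

Part (a) holds because different projections give different p-values, so averaging reduces the variance. Part (b) holds because, when the data are close to rank $k$, all projections give nearly the same p-value.

\subsection{An Exact Calibration}

For a unit vector $v$, define $\bar\theta_m(v)$ like $\bar\theta_m$, with $h(ZR_i,v)$ in place of $\theta_i$. For $m=\infty$ this means integrating $h(ZR,v)$ over the law of $R$.

Put $v_0=e$, so that $\bar\theta_m(v_0)=\bar\theta_m$. Draw $v_1,\ldots,v_K$ independently and uniformly from the unit sphere of $\mathbb R^{n+1}$, independently of the data and the projections. Let $L$ be the rank of $\bar\theta_m(v_0)$ among $\bar\theta_m(v_0),\ldots,\bar\theta_m(v_K)$ in increasing order, with any ties broken at random. With an independent $V\sim U(0,1)$, set
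\[
\pi=\frac{L-V}{K+1}.
\]
The \emph{rotation test} rejects when $\pi\le\alpha$. If $\alpha(K+1)$ is an integer, $V$ plays no role and the rule is $L\le\alpha(K+1)$. The next result is the corrected form of the invariance claim.

\state{Theorem 3}{Suppose that ${\bf H_0}$ and Assumption 1 hold, and let $1\le m\le\infty$ and $K\ge1$.

(a) Given $Z'Z$ and the projections, $\bar\theta_m(v_0),\ldots,\bar\theta_m(v_K)$ are i.i.d., and their common distribution does not depend on $(\mu_1=\mu_2,\Sigma)$.

(b) $\pi$ is $U(0,1)$. Hence the rotation test rejects with probability exactly $\alpha$ for every $\Sigma>0$.}

\subsection{Consistency}

We use the fact that twice an average of p-values is a p-value. It is due to \citet{Rusch} and \citet{Meng}; see also \citet{VW}. Its short proof is included in the Appendix.

\state{Lemma 2}{Let $\xi$ be an average of finitely many $U(0,1)$ variables, with any dependence, or a conditional expectation of a $U(0,1)$ variable. Then $P(\xi\le t)\le2t$ for all $t\ge0$.}

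\state{Theorem 4}{Suppose that Assumption 1 holds, $1\le m\le\infty$ and $\alpha(K+1)\ge1$. For all $\mu_1$, $\mu_2$ and $\Sigma>0$,
\[
P(\bar\theta_m\ge u_\alpha)\le\frac2\alpha\,E\theta_1,\qquad P(\pi>\alpha)\le\frac4\alpha\,E\theta_1 .
\]
Hence RAPTT and the rotation test both have power tending to $1$ under ${\bf H_1^*}$, however $m$, $K$ and $\Sigma_0$ vary along the sequence.}

For fixed $m$, the conclusion about RAPTT is Theorem~3 of SLR.

\section{Size of RAPTT with Haar Projections}

By Theorem 2(b), the null rejection probability of RAPTT tends to $u_\alpha$ along $\Sigma_\epsilon$. The size of the test is therefore at least its cutoff. For the first projection distribution considered by SLR, the cutoff can be bounded explicitly.

\state{Theorem 5}{Let $k<\min(n,p)$, let $R$ be uniform on the $p\times k$ matrices with $R'R=I_k$, and put $q=\lfloor p/k\rfloor$. If $2\le m\le\infty$ and $\Sigma_0=I_p$, then
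\[
\sup_{\Sigma>0}P(\bar\theta_m<u_\alpha\mid{\bf H_0})\ \ge\ u_\alpha\ \ge\ \frac12-\sqrt{\Big(\frac1{6q}+\frac1{2m}\Big)\log\frac1\alpha}\,.
\]}

The colon tissue data analyzed by SLR have $p=2000$ and $n=60$, so $q\ge33$ for every permitted $k$. With their values $m=5000$ and $\alpha=0.05$, the lower bound exceeds $0.37$. Their simulated cutoff was $0.4259$. This is a worst case over $\Sigma$, and it does not imply a large distortion for the four covariance matrices in their simulations.

Their conclusion about these data is unaffected. The observed averages were $0.0045$ and $0.0046$, so Lemma~2 gives valid p-values below $0.01$ under the normal model.

\section{Conclusion}

Under the hypotheses of SLR, the average of two or more projected p-values never has a parameter-free null distribution. It does have one given the total scatter matrix, and the resulting rotation test is exact and consistent under the original signal condition. The rotation test relies on normality. The permutation test of \citet{S26} controls the level under exchangeability alone, which is an advantage when normality is in doubt.

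\section*{Appendix}

\noindent{\bf Proof of Lemma 1.}
Given $R$, the last $n$ rows of $ZR$ have a joint density, because $R'\Sigma R>0$. Since $k<n$, they have rank $k$ almost surely. So $ZR$ has rank $k$ and $D=nR'SR>0$.

Put $a=R'z_0$ and $t=a'D^{-1}a=kF_R/s$. For $M=ZR$ we have $M'e=a$ and $M'M=D+aa'$. Since $(D+aa')D^{-1}a=(1+t)a$,
\[
e'M(M'M)^{-1}M'e=\frac t{1+t}=\frac{kF_R}{kF_R+s}.
\]
The relation $F_{k,s}(x)=B\{kx/(kx+s)\}$ now gives $\theta=h(ZR,e)$.

Finally, write a uniform $v$ as a normalized standard normal vector. The squared length of its projection on a fixed $k$-dimensional subspace is $\chi_k^2/(\chi_k^2+\chi_s^2)$, with independent $\chi^2$ variables. This ratio has distribution function $B$, so $h(M,v)$ is uniform. \qedbox

\pf{Theorem 1}

\noindent{\it Part (a).} Under ${\bf H_0}$, $\lambda=0$ in \eqref{lambda}, so $F_R$ has distribution function $F_{k,s}$.

\medskip\noindent{\it Part (b).} Take $g\sim N_k(0,I)$, $w\sim\chi_s^2$ and $F_0\sim F_{k,s}$, independent of each other and of $R$. We may represent $F_R$ as
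\begin{equation}\label{rep}
F_R=\frac{(\|g\|^2+2\sqrt\lambda\,g_1+\lambda)/k}{w/s}.
\end{equation}
Then $E\theta=P(F_0>F_R)$. Since $2\sqrt\lambda\,g_1\ge-\lambda/2-2g_1^2$, the event $F_0>F_R$ implies
\[
\lambda/2<kF_0w/s-\|g\|^2+2g_1^2 .
\]
Both $k$ and $s$ are of order $n$. By Chebyshev's inequality, $\|g\|^2/k$ and $w/s$ are $1+O_P(n^{-1/2})$, and so is $F_0$, which is a ratio of the same form. The right side of the last display is therefore $O_P(\sqrt n)$. By \eqref{signal}, $\lambda/\sqrt n\to\infty$ in probability. Hence $E\theta\to0$, and $P(\theta\ge\alpha)\le E\theta/\alpha\to0$.

\medskip\noindent{\it Part (c).} For $x\ge0$, the probability $P(|g_1+t|\le x)=\Phi(x-t)-\Phi(-x-t)$ is nonincreasing in $t\ge0$. In \eqref{rep}, $\lambda$ enters only through $(g_1+\sqrt\lambda)^2$. Given $R$, the variable $F_R$ is thus stochastically at least as large as $F_0$. \qedbox

\pf{Theorem 2}

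\noindent{\it Part (a).} The $\theta_i$ are exchangeable and uniform, so
\[
\Var(\bar\theta_m)=\frac1{12}-\frac12\Big(1-\frac1m\Big)E(\theta_1-\theta_2)^2 .
\]
By bounded convergence this also holds for $m=\infty$. It suffices to show that $\theta_1\ne\theta_2$ almost surely.

Fix $\delta\ne0$. Assumption~2 and independence give $\|\delta'R_1\|\ne\|\delta'R_2\|$ almost surely. Since $\|\delta'R_i\|$ is the length of the projection of $\delta$ on the column space of $R_i$, the two column spaces differ. They are also the column spaces of $Q_i=R_i(R_i'SR_i)^{-1}R_i'$. Thus $Q_1-Q_2$ is a nonzero symmetric matrix. The vector $z_0$ is independent of it and has a density, so almost surely
\[
T_{R_1}^2-T_{R_2}^2=z_0'(Q_1-Q_2)z_0\ne0 .
\]
The p-value is strictly decreasing in $T_R^2$, so $\theta_1\ne\theta_2$.

\medskip\noindent{\it Part (b).} For fixed $R$, $\det(A'R)$ is a polynomial in $A$ that equals $1$ at $A=R$. It is therefore nonzero for Lebesgue-almost every $A$. By Fubini's theorem, we can fix one $A$ for which $A'R$ is almost surely invertible.

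Realize the null data under $\Sigma_\epsilon$ as $Z=GA'+\epsilon W$. Here $G$ and $W$ are independent standard normal matrices of sizes $(n+1)\times k$ and $(n+1)\times p$, independent of the projections. As $\epsilon\downarrow0$, $ZR_i\to G(A'R_i)$, and this limit has the same $k$-dimensional column space as $G$. Hence, for every $i$,
\[
\theta_i\to U:=h(G,e)\qquad\text{almost surely}.
\]
The variable $U$ is uniform, being a limit of uniform variables. By Jensen's inequality and bounded convergence, $E|\bar\theta_m-U|\le E|\theta_1-U|\to0$, including for $m=\infty$. All these variables lie in $[0,1]$, so the variances converge too. \qedbox

\pf{Theorem 3}
Let $O$ be a Haar orthogonal matrix of order $n+1$, independent of everything else. Under ${\bf H_0}$ the rows of $Z$ are i.i.d.\ $N_p(0,\Sigma)$, so replacing $Z$ by $OZ$ does not change its law. The replacement leaves $Z'Z$ fixed and, by \eqref{equiv}, turns each $\bar\theta_m(v_j)$ into $\bar\theta_m(O'v_j)$. The vectors $O'v_0,\ldots,O'v_K$ are i.i.d.\ uniform, because $O'e$ is uniform and the others are i.i.d.\ uniform given $O$. We may therefore suppose that $v_0$ is drawn in the same way as $v_1,\ldots,v_K$.

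Given $Z$ and the projections, the $K+1$ values are then i.i.d., with a law that involves no parameter. By \eqref{equiv}, this law is unchanged when $Z$ is multiplied on the left by an orthogonal matrix. Two matrices of the same size with the same $Z'Z$ differ by such a factor, so the law depends on $Z$ only through $Z'Z$. This proves (a).

By exchangeability, $L$ is uniform on $\{1,\ldots,K+1\}$. So $L-V$ is uniform on $(0,K+1)$, which proves (b). \qedbox

\pf{Lemma 2}
Let $t>0$ and $U\sim U(0,1)$. The function $x\mapsto(2t-x)_+$ is convex, and it is at least $t$ when $x\le t$. Jensen's inequality gives
\[
t\,P(\xi\le t)\le E(2t-\xi)_+\le E(2t-U)_+\le2t^2 .
\]
The case $t=0$ follows by letting $t\downarrow0$. \qedbox

\pf{Theorem 4}
Lemma~2, applied under ${\bf H_0}$ with covariance $\Sigma_0$, gives $\alpha\le2u_\alpha$. Since $E\bar\theta_m=E\theta_1$ at every parameter value, Markov's inequality gives the first bound.

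For the second, condition on $Z$ and the projections, and let $j\ge1$. By Lemma~1, $\bar\theta_m(v_j)$ is an average of uniform variables (a conditional expectation of one if $m=\infty$). By Lemma~2, the conditional probability that $\bar\theta_m(v_j)\le\bar\theta_m$ is at most $2\bar\theta_m$. Summing over $j$ gives $E(L-1)\le2K\,E\theta_1$.

Put $r=\lfloor\alpha(K+1)\rfloor$. Since $\alpha(K+1)\ge1$, we have $r\ge\alpha(K+1)/2$. The event $\pi>\alpha$ implies $L-1\ge r$, so
\[
P(\pi>\alpha)\le\frac{2K}r\,E\theta_1\le\frac4\alpha\,E\theta_1 .
\]
Both bounds tend to $0$ under ${\bf H_1^*}$ by Theorem 1(b). \qedbox

\pf{Theorem 5}
Assumption~2 holds because $\|\delta'R\|^2/\|\delta\|^2$ has a beta distribution. The first inequality then follows from Theorem 2(b).

For the second we adapt the blocking argument of \citet{Hoeffding} for $U$-statistics. Work under ${\bf H_0}$ with $\Sigma=I_p$. Take an independent Haar orthogonal matrix $\Gamma$ of order $p$, and let $\Gamma_1,\ldots,\Gamma_q$ be disjoint blocks of $k$ of its columns. The entries of $Z\Gamma$ are i.i.d.\ standard normal, so the variables $h(Z\Gamma_j,e)$ are independent and uniform. Each $\Gamma_j$ is distributed as $R$, so the average of these variables has conditional mean $\bar\theta_\infty$ given $Z$. For $t>0$, Jensen's inequality and $\sinh(x)/x\le e^{x^2/6}$ give
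\[
Ee^{t(1/2-\bar\theta_\infty)}\le\left\{\frac{\sinh(t/(2q))}{t/(2q)}\right\}^q\le e^{t^2/(24q)} .
\]
Hoeffding's lemma, from the same paper, states that $Ee^{t(E\xi-\xi)}\le e^{t^2/8}$ for a variable $\xi$ in $[0,1]$. Applied to the $\theta_i$ given $Z$, it yields
\[
E\big\{e^{t(\bar\theta_\infty-\bar\theta_m)}\mid Z\big\}\le e^{t^2/(8m)} .
\]
With $b=1/(24q)+1/(8m)$, Markov's inequality therefore gives
\[
\alpha\le P(\bar\theta_m\le u_\alpha)\le\exp\{bt^2-t(1/2-u_\alpha)\}.
\]
Taking $t=\sqrt{\log(1/\alpha)/b}$ gives $1/2-u_\alpha\le2\sqrt{b\log(1/\alpha)}$, as required. \qedbox

\end{document}
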